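# Fejér processes with envelope step-size control and jamming of constraint decomposition algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelope step-size control multiplies the step by $q<1$ whenever the convex hull of recent directions comes close to the origin. Nurminski proposed it to accelerate subgradient methods that project onto separate constraints. We show that the rule, applied to the actual displacements of these methods, can destroy their convergence. On one second-order cone program in $\mathbb R^4$, cyclic projections converge to a nonoptimal point for every choice of the parameters of the rule and every starting point outside a hyperplane. Other examples show that neither steps of order $m^{-\alpha}$, $\alpha>1$, after $m$ reductions, nor a test on whole sweeps, repairs the method. In contrast, bounded runs of simultaneous projections with $q\ge1/2$ approach the solution set without any constraint qualification. This fails for sufficiently small $q$.

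**Keywords:** Fejér processes, convex optimization, decomposition, step-size control, jamming

## Introduction

A convex function can be minimized over an intersection of convex sets by combining subgradient steps with projections onto the individual sets. With vanishing, nonsummable steps, methods of this kind need no constraint qualification [1, 3, 4], but they are slow. Nurminski [1] therefore proposed envelope step-size control (ESC), which lets the step decrease geometrically. His convergence result [1, Theorem 5] concerns a locally bounded field of directions, without projections. It leaves open whether ESC can be used in the decomposition algorithms that motivate it.

This paper shows that in general it cannot. Our main result, Theorem 3, gives a single second-order cone program with four variables and seven constraints on which cyclic projections with ESC converge to a nonoptimal point. This happens for all multipliers, initial steps and vanishing tolerances, from every starting point outside a hyperplane. With vanishing, nonsummable steps the same algorithm solves the problem.

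We first establish two cases in which bounded runs do approach the solution set: under a relative interior condition, and for simultaneous projections with $q\ge1/2$. The second includes the value $q=1/2$ used in [1]. We then construct the main example and examine slower step reductions, tests on whole sweeps, and simultaneous projections with small $q$.

## 1 Notations and preliminaries

Let $E$ be a finite-dimensional Euclidean space with unit ball $B$. Consider
$$\min f(x),\qquad x\in V=C_1\cap\dots\cap C_N, \tag{1}$$
where $f:E\to\mathbb R$ is convex and the $C_i$ are closed and convex. The solution set $Z$ is assumed nonempty, and $f_\star$ is the optimal value. Write $\Pi_i$ for the projection onto $C_i$. We study
$$x^{k+1}=F_k(x^k-\lambda_kg^k),\qquad g^k\in\partial f(x^k), \tag{2}$$
in three forms:

- *sequential:* $F_k=\Pi_{1+(k\bmod N)}$;
- *simultaneous:* $F_k=\sum_iw_i\Pi_i$, with fixed $w_i>0$, $\sum_iw_i=1$;
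- *composite:* $F_k=\Pi_N\cdots\Pi_1$.

The *correction* and the *direction* at step $k$ are
$$y^k=x^{k+1}-(x^k-\lambda_kg^k),\qquad d^k=g^k-y^k/\lambda_k .$$
Thus (2) takes the form $x^{k+1}=x^k-\lambda_kd^k$ for which ESC is stated in [1]. Testing the subgradients alone would be useless, since for linear $f$ they all coincide.

**Definition 1** *Fix positive levels $\Lambda_m\downarrow0$ and positive tolerances $\theta_m\to0$. Put $k_0=0$. Stage $m$ of ESC starts at $k_m$, uses $\lambda_k=\Lambda_m$, and ends with the first $k\ge k_m$ for which*
$$0\in\operatorname{co}\{d^{k_m},\dots,d^k\}+\theta_mB. \tag{3}$$
*Then $k_{m+1}=k+1$. ESC with multiplier $q\in(0,1)$ is the case $\Lambda_m=\Lambda_0q^m$.*

In [1] the test precedes the step. Here it follows the step, because $d^k$ depends on $\lambda_k$. The rule in [1] also keeps the last direction for the next stage, which does not affect our results (see the end of Section 4).

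For $f(x)=e\cdot x$, the test in a stage with step $\lambda$ reads
$$\operatorname{dist}\big(\lambda e,\operatorname{co}\{y^{k_m},\dots,y^k\}\big)\le\theta_m\lambda. \tag{4}$$

In a bounded run every stage is finite, because the mean direction of an infinite stage would tend to zero. Hence $\lambda_k\to0$.

**Definition 2** *A run jams if it converges to a point of $V\setminus Z$.*

Jamming is the only way in which a bounded run can fail. This follows from a standard lemma (compare [1, 3, 4]), which we prove for completeness.

**Lemma 1** *Let a run of (2) be bounded, with $\lambda_k\to0$. If $\sum\lambda_k=\infty$, all its limit points belong to $Z$. If $\sum\lambda_k<\infty$, it converges to a point of $V$.*

**Proof.** We use an elementary fact. Let $u_k\ge0$ and $u_{k+1}\le u_k+o(1)$. Suppose that for each $\epsilon>0$ there are $\delta_k\ge0$ with $\sum\delta_k=\infty$ such that, for large $k$, $u_k\ge\epsilon$ implies $u_{k+1}\le u_k-\delta_k$. Then $u_k\to0$.

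Let $L$ bound the subgradients along the run. Let $T$ be the simultaneous or composite operator, as appropriate. It is continuous, and $\operatorname{dist}(Tx,V)<\operatorname{dist}(x,V)$ for $x\notin V$. One step of (2), or $N$ steps in the sequential case, maps $x$ to $Tx+o(1)$. Compactness and the fact above give $\operatorname{dist}(x^k,V)\to0$.

For $u_k=\operatorname{dist}(x^k,Z)^2$ we have
$$u_{k+1}\le u_k-2\lambda_k(f(x^k)-f_\star)+\lambda_k^2L^2.$$
For large $k$ with $u_k\ge\epsilon$, compactness bounds $f(x^k)-f_\star$ below by a positive constant. This proves the first assertion.

If $\sum\lambda_k<\infty$, apply $\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+L\lambda_k$ to a limit point $\bar x\in V$. ■

## 2 Convergence theory

### 2.1 Regular constraints

**Theorem 1** *Suppose some point of $V$ lies in the relative interior of every nonpolyhedral $C_i$. Then all limit points of a bounded run of (2) with ESC belong to $Z$, for any levels and in each of the three forms.*

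**Proof.** Otherwise the run jams at some $\bar x$. Moving a solution slightly toward the given point produces $z\in V$ with $f(z)<f(\bar x)$ that lies in the same relative interiors.

Let $n$ be an outer normal to $C_i$ at a point $x\in C_i$ close to $\bar x$. Then $n\cdot(z-\bar x)\le0$. For polyhedral $C_i$ this holds because $n$ is also normal at $\bar x$. For the other sets it holds because $x+(z-\bar x)\in C_i$.

For large $k$, the vector $-y^k$ is a nonnegative combination of such normals. Hence
$$d^k\cdot(\bar x-z)\ge g^k\cdot(\bar x-z)\ge f(\bar x)-f(z)-o(1).$$
So (3) cannot hold in a late stage, a contradiction. ■

This covers half-spaces, hyperplanes, boxes and balls. Indeed, the midpoint of two distinct feasible points is interior to every ball, and a one-point $V$ admits no jamming.

### 2.2 Simultaneous projections

For simultaneous projections a restriction on $q$ can replace the constraint qualification. An average of projections is a proximal mapping [5]. Explicitly, put
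$$\psi(x)=\inf\Big\{\tfrac12\sum_iw_i\|p_i-x\|^2:\ p_i\in C_i,\ \sum_iw_ip_i=x\Big\}.$$
This function is convex, nonnegative and zero on $V$. If $x=\sum w_ip_i$, then
$$\sum_i w_i\|p_i-x\|^2+\|x-u\|^2=\sum_i w_i\|p_i-u\|^2 .$$
Therefore $\sum w_i\Pi_i(u)$ minimizes $\psi+\frac12\|\cdot-u\|^2$, and
$$-y^k\in\partial\psi(x^{k+1}). \tag{5}$$

The next lemma limits how strongly a disturbed proximal sequence can turn back toward its starting point. Its proof averages backward from the last iterate, a device familiar from [6].

**Lemma 2** *Let $\psi$ be convex and $\psi(x_0)<\infty$. Suppose $\nu_l\in\partial\psi(x_l)$ and $\|\nu_l-(x_{l-1}-x_l)\|\le\epsilon$ for $1\le l\le n$. Then $\psi(x_l)\le\psi(x_{l-1})+\epsilon^2/4$, and*
$$\|\nu_n\|\,\|x_n-x_0\|\le\psi(x_0)-\psi(x_n)+\tfrac12\epsilon^2n(1+\ln n).$$

**Proof.** The first assertion follows from $\psi(x_{l-1})-\psi(x_l)\ge\|\nu_l\|^2-\epsilon\|\nu_l\|$.

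For $1\le i\le n$ put
$$\alpha_i=\nu_{n-i+1},\quad \beta_i=x_{n-i}-x_{n-i+1},\quad \pi_i=\frac{x_{n-i}-x_n}{i},\quad S_i=\sum_{l\le i}\alpha_l\cdot\beta_l .$$
The subgradient inequalities give $S_i\le\psi(x_{n-i})-\psi(x_n)$. For $i\ge2$ they also give
$$S_{i-1}\le\psi(x_{n-i+1})-\psi(x_n)\le(i-1)\,\alpha_i\cdot\pi_{i-1}.$$
Let $G_i=S_i/i-\|\pi_i\|^2/2$ and $\delta=\beta_i-\pi_{i-1}$. Since $\pi_i=\pi_{i-1}+\delta/i$,
$$G_i-G_{i-1}\ge\frac{(\alpha_i-\pi_{i-1})\cdot\delta}{i}-\frac{\|\delta\|^2}{2i^2}
\ge\frac{\|\delta\|^2/2-\epsilon\|\delta\|}{i}\ge-\frac{\epsilon^2}{2i}.$$
Also $G_1\ge(\|\nu_n\|^2-\epsilon^2)/2$. Summation yields
$$\|\nu_n\|\|\pi_n\|\le\tfrac12(\|\nu_n\|^2+\|\pi_n\|^2)\le S_n/n+\tfrac12\epsilon^2(1+\ln n).$$
Multiply by $n$. ■

**Theorem 2** *For any problem (1), all limit points of a bounded run of simultaneous projections with ESC and multiplier $q\in[1/2,1)$ belong to $Z$.*

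**Proof.** Otherwise Lemma 1 gives $\sum\lambda_k<\infty$ and $x^k\to\bar x$ with $\Delta=f(\bar x)-f_\star>0$. Fix $z\in Z$ and a bound $L$ on $\|g^k\|$. For stage $m\ge1$, let $n_m$ be its length, $u=x^{k_m}$, $\psi_m=\psi(u)$ and $\epsilon=L\Lambda_m$.

For each $k$ in this stage, (5) and Lemma 2 give
$$\psi(x^{k+1})\le-y^k\cdot(x^{k+1}-z)\le-y^k\cdot(u-z)+\psi_m-\psi(x^{k+1})+\tfrac12\epsilon^2n_m(1+\ln n_m).$$
Moreover $\psi_{m+1}\le\psi(x^{k+1})+n_m\epsilon^2/4$. Hence
$$-y^k\cdot(u-z)\ge2\psi_{m+1}-\psi_m-\epsilon^2n_m(1+\ln n_m). \tag{6}$$

By (3), some $k$ in the stage has $d^k\cdot(u-z)\le\theta_m\|u-z\|$. On the other hand,
$$g^k\cdot(u-z)\ge f(x^k)-f_\star-L\|x^k-u\|=\Delta-o(1).$$
For this $k$ and large $m$, the left side of (6) is therefore at most $-\Lambda_m\Delta/2$. As $2/\Lambda_m\ge1/\Lambda_{m+1}$,
$$\frac\Delta2\le\frac{\psi_m}{\Lambda_m}-\frac{\psi_{m+1}}{\Lambda_{m+1}}+L^2n_m\Lambda_m(1+\ln n_m). \tag{7}$$

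The series $\sum n_m\Lambda_m=\sum\lambda_k$ converges. Consequently $\ln n_m=O(m)$ and $\sum_{m\le M}m\,n_m\Lambda_m=o(M)$. Summing (7) up to $M$ gives $M\Delta/2\le o(M)$, a contradiction. ■

## 3 Jamming of sequential projections

Write $x=(s,v,h,t)\in\mathbb R^4$ and $e=(0,0,0,1)$. For $1<r\le2$ and $p=r/(r-1)$, minimize $f(x)=t$ subject to
$$\begin{aligned}
&C_1:\ |v|^r\le r\,h\,t^{r-1},\ h\ge0,\ t\ge0;\\
&C_2:\ v\le0;\qquad C_3:\ v\le-|s|^p;\qquad C_4:\ v\ge0;\\
&C_5:\ v\ge|s|^p;\qquad C_6:\ h\ge|s|^p;\qquad C_7:\ h\le0.
\end{aligned} \tag{8}$$
Here $V=\{te:t\ge0\}$ and $Z=\{0\}$. For $r=p=2$ this is a second-order cone program. A Lagrange multiplier exists, since $-e$ is normal to $C_1$ at the solution.

The tangent constraints sustain an oscillation that decays only polynomially, as is typical for cyclic projections [7]. The cone converts a small part of it into an increase of $t$. The half-spaces supply corrections that cancel the other components in the convex hull. ESC then mistakes the increase of $t$ for evidence that the minimum has been passed.

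### 3.1 Structure of a sweep

Group the steps into *sweeps* of seven, numbered $j=0,1,\dots$. Assume that the initial coordinate $s_0$ is nonzero, and by symmetry positive.

Only steps 3, 5 and 6 change $s$. Each projects a point $(s,\eta)$ with $\eta\ge0$ onto $\{\eta\ge|s|^p\}$, where $\eta$ is $-v$, $v$ or $h$. If the point moves, the new value $s'>0$ satisfies $s-s'=p(s')^{p-1}((s')^p-\eta)$. Thus
$$0\le s-s'\le p(s')^{2p-1}. \tag{9}$$
Equality holds on the right at step 5, which always starts from $v=0$. It follows that $s\to0$ and $s'/s\to1$.

Each sweep $j\ge1$ starts with $h=0$ and $v=a_j>0$, where $a_j$ is the value of $s^p$ after the preceding step 5. By (9) and convexity, one step increases $s^{-(2p-2)}$ by at most $p(2p-2)$. Together with the equality at step 5, this gives
$$a_j\ge\big(s_0^{-(2p-2)}+3p(2p-2)j\big)^{-r/2},\qquad \sum_{j\ge1}a_j^2\le s_0^2. \tag{10}$$

Let $\mu_j$ be the step size at the first step of sweep $j$. Let $(s,a_j,0,\tau_j)$ be the point then projected onto $C_1$, and write the correction as $(0,-W_j,H_j,P_j)$. Call the sweep *regular* if
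$$0<W_j<a_j,\qquad 0<H_j<a_{j+1},\qquad P_j>0.$$
In a regular sweep each constraint is violated when its turn comes, as required in [1, Section 3]. The corrections are listed below, with $\ominus$ denoting a negative number.

| step | $s$ | $v$ | $h$ | $t$ |
|---|---|---|---|---|
| 1 | $0$ | $-W_j$ | $H_j$ | $P_j$ |
| 2 | $0$ | $-(a_j-W_j)$ | $0$ | $0$ |
| 3 | $\ominus$ | $-b_j$ | $0$ | $0$ |
| 4 | $0$ | $b_j$ | $0$ | $0$ |
| 5 | $\ominus$ | $a_{j+1}$ | $0$ | $0$ |
| 6 | $\ominus$ | $0$ | $c_j-H_j$ | $0$ |
| 7 | $0$ | $0$ | $-c_j$ | $0$ |

Here $b_j>a_{j+1}>c_j$ are the values of $s^p$ after steps 3, 5 and 6. They decrease with $j$. Their ratios to $a_j$ tend to 1, and are uniformly close to 1 if $s_0$ is small.

**Lemma 3** *Let sweep $j$ be regular and put $\gamma_j=W_j/b_j+H_j/c_j$. The convex hull of its corrections contains the segment from $0$ to $P_je/(1+\gamma_j)$. If $P_j\ge(1+\gamma_j)\mu_j$, a stage ends in this sweep.*

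**Proof.** Corrections 2 and 4 point in opposite directions, so the hull contains $0$. Corrections 1, 4 and 7, with weights $1$, $W_j/b_j$ and $H_j/c_j$, add up to $P_je$. This gives the segment.

If no stage ends in the first six steps, all seven belong to one stage with step $\mu_j$. The stated inequality then makes (4) hold at the seventh. ■

### 3.2 Geometric levels

**Theorem 3** *Apply sequential projections with ESC to (8) with $r=p=2$. For every multiplier $q\in(0,1)$, every $\Lambda_0>0$, all tolerances $\theta_m\to0$ and every starting point with $s_0\ne0$, the run jams: $x^k\to\bar te$ with $\bar t>0$.*

**Proof.** For $a>0$ and any real $\tau$, put $S=\sqrt{\tau^2+2a^2}$. The projection of $(s,a,0,\tau)$ onto $C_1$ has
$$W=\frac{a(S-\tau)}{2S},\qquad H=\frac{a^2}{2S},\qquad P=P(a,\tau)=\frac{(S-\tau)^2}{4S}. \tag{11}$$
Indeed, the resulting point has $t>0$ and $h=v^2/(2t)$. With $\xi=v/t=(S-\tau)/a$, the correction is the inner normal $H(0,-\xi,1,\xi^2/2)$.

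The function $P$ is positive and homogeneous of degree one. Direct calculation gives
$$\frac{\partial\ln P}{\partial\tau}=-\frac2S-\frac{\tau}{S^2}<0,\qquad
\frac{\partial\ln P}{\partial\ln a}=\Big(1+\frac\tau S\Big)^2<4,\qquad
\tau+P(a,\tau)=P(a,-\tau).$$
So $P$ decreases in $\tau$, while $\tau+P$ is positive and increases in $\tau$. Also $P(\kappa a,\tau)\ge\kappa^4P(a,\tau)$ for $0<\kappa\le1$.

Since $W<a$ and $H\le a/(2\sqrt2)$, there is $j_0$ such that every sweep $j\ge j_0$ is regular and satisfies
$$\gamma_j\le3,\qquad (a_{j+1}/a_j)^4\ge\max\{q^{1/4},4/7\}.$$
We consider only these sweeps.

Put $t_j=\tau_j+P_j>0$ and $R_j=P_j/\mu_j$. Then $\tau_{j+1}=t_j-D_j$, where $D_j$ is a sum of seven step sizes and $7\mu_{j+1}\le D_j\le7\mu_j$.

If $\tau_{j+1}\le\tau_j$, then $P(a_j,\tau_{j+1})\ge P_j$. Otherwise monotonicity of $\tau+P$ gives $P(a_j,\tau_{j+1})\ge D_j$. Hence $P_{j+1}\ge(a_{j+1}/a_j)^4\min\{P_j,D_j\}$. In particular,
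$$\text{if a stage ends in sweep }j,\text{ then }R_{j+1}\ge\min\{q^{-3/4}R_j,\,4\}. \tag{12}$$

*Case 1: $R_j\ge4$ for some $j\ge j_0$.* By Lemma 3 and (12), this inequality persists and a stage ends in every later sweep. Hence $\mu_j=O(q^j)$. As $\|x^{k+1}\|\le\|x^k\|+\lambda_k$, the run is bounded, and by Lemma 1 it converges to a point of $V$.

Since $\tau_j$ is bounded, (10) gives $P_j\ge cj^{-4}$ for some $c>0$. Thus $t_{j+1}-t_j=P_{j+1}-D_j>0$ for large $j$. The limit of $t_j$ is positive, as claimed.

*Case 2: $R_j<4$ for all $j\ge j_0$.* We show that this is impossible. Now
$$t_j-t_{j+1}\ge3\mu_{j+1}\ge\tfrac34P_{j+1}.$$
Thus $t_j$ decreases and $\sum\mu_j<\infty$, so there are infinitely many stages.

For every $n$ we have $t_j\ge\frac34\sum_{i=j+1}^{j+n}P(a_i,t_j)$. If $t_j\le Ma_j$ for infinitely many $j$, division by $a_j$ and passage to the limit give $M\ge\frac34nP(1,M)$ for all $n$, which is absurd. Hence $t_j/a_j\to\infty$. Since $t_j/a_j=P(1,-\tau_j/a_j)$, also $\tau_j/a_j\to\infty$. By (11), $\gamma_j\to0$.

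Discard finitely many sweeps and stages so that $1+\gamma_j\le q^{-1/4}$ and $1-\theta_m\ge q^{1/4}$. We claim that
$$\text{if a stage ends in sweep }j,\text{ then }R_j<\sqrt q. \tag{13}$$
Otherwise (12) gives $R_{j+1}\ge q^{-3/4}R_j\ge1+\gamma_{j+1}$, so a stage also ends in sweep $j+1$. Repeating the argument makes $R_j$ grow geometrically, contrary to $R_j<4$.

Consider a late stage, with step $\lambda$ and last index $K$. The $t$-coordinate of (4) shows that it contains the first step of a sweep $i$ with $R_i\ge q^{1/4}$. By (13), it contains all of sweep $i$ and ends in a sweep $j>i$ with
$$P_j<\sqrt q\,\lambda\le P_i/(1+\gamma_i).$$
Let $Y$ be the convex hull of the corrections of this stage before step $K$. By the table and Lemma 3, $Y$ contains
$$0,\qquad P_je,\qquad(0,b_i,0,0),\qquad(0,0,-c_i,0).$$

Let $z$ be the point of $Y$ nearest to $\lambda e$, and put $\nu=z-\lambda e$. Then $z$ minimizes $\nu\cdot y$ over $Y$. Represent $z$ as a convex combination of corrections. Every correction $y$ with positive weight is also a minimizer, so it satisfies $\nu\cdot y\le\nu\cdot0=0$.

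All corrections have nonpositive $s$-coordinate, so $\nu_s\le0$. If $\nu_v>0$, a correction from step 4 or 5 has positive weight, but such a correction has $\nu\cdot y>0$. If $\nu_h<0$, step 7 gives the same contradiction. Therefore
$$\nu_s\le0,\qquad\nu_v\le0,\qquad\nu_h\ge0.$$

These signs and the table give $\nu\cdot y^K\ge\nu\cdot y'$, where $y'\in Y$ depends on the position of $K$ in its sweep:

- at step 1, take $y'=P_je$;
- at steps 2, 3 and 6, take $y'=0$;
- at steps 4 and 5, take $y'=(0,b_i,0,0)$;
- at step 7, take $y'=(0,0,-c_i,0)$.

Thus $\nu\cdot y^K\ge\nu\cdot z$, and $z$ remains the nearest point after $y^K$ is added to the hull. Test (4) failed at $K-1$, so it fails at $K$. This contradicts the choice of $K$. ■

The proof uses only late sweeps, so it also applies if satisfied constraints are skipped.

The failure is caused by the step-size rule. For any step sizes, monotonicity of $\tau+P$ and nonexpansiveness give $t_{j+1}^2\le t_j^2+a_{j+1}^2$. By (10), a run with vanishing steps is bounded. If the steps are also nonsummable, it converges to the solution by Lemma 1.

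Theorem 3 does not contradict [1, Theorem 5], because the directions $d^k$ here are unbounded. Test (3) combines normals taken at different points with unbounded multipliers, a difficulty also met in sequential optimality conditions [8].

A later paper [2] reports convergence of a general adaptive scheme for Fejér processes with attractants. We know it only through its abstract and make no claim about its formal statements. Any result of that kind must exclude (8), through its hypotheses or through its test.

### 3.3 Slower levels

If $\sum\Lambda_m=\infty$, Lemma 1 rules out jamming. Among the levels $\Lambda_m=\Lambda_0(m+1)^{-\alpha}$ this covers $0<\alpha\le1$. The next theorem shows that this range cannot be enlarged, and that the final error need not be small.

**Theorem 4** *Let $\Lambda_m=O(m^{-\alpha})$ with $\alpha>1$, and choose $r\in(1,2]$ with $r^2\le\alpha$. For a suitable dilation of the sets (8), there is a nonempty open set of starting points from which sequential projections with ESC jam, for all tolerances, with $\lim f(x^k)\ge f(x^0)/2>0=f_\star$.*

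**Proof.** Dilating the sets, the starting point and the steps by the same factor leaves $d^k$ unchanged. It therefore suffices to treat (8) when $\Lambda_m\le\epsilon(m+1)^{-r^2}$, with $\epsilon$ as small as we wish. Fix a small $\sigma>0$ and start in
$$\sigma/2<s<\sigma,\qquad |v|<\sigma,\qquad|h|<\sigma,\qquad|t-1|<\sigma.$$
The first correction has length at most $2\sigma$.

Consider a sweep $j\ge1$ with $\tau_j\ge1/2$. Projection onto $C_1$ moves the point by at most $a_j\le\sigma^p$, so it lands on the differentiable part of the boundary. Let $v',t'$ be the new coordinates and $\xi=v'/t'$. The normal equations give $0<v'<a_j$ and
$$H_j=t'\xi^r/r,\qquad W_j=H_j\xi^{r-1},\qquad P_j=(r-1)r^{-2}t'\xi^{2r}.$$
For small $\sigma$ we have $H_j,W_j\le a_j/4$. So the sweep is regular and $\gamma_j\le1$.

Also $P_j\le Ca_j^2$, with $C$ depending only on $r$. By (10), the coordinate $t$ stays below 2 as long as all preceding $\tau_j$ are at least $1/2$. The formula for $P_j$ and (10) then give $P_j\ge cj^{-r^2}$, with $c=c(r,\sigma)>0$.

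Suppose inductively that a stage has ended in each of the sweeps $1,\dots,j-1$. Then $\mu_i\le\epsilon i^{-r^2}$ for $1\le i\le j$. Up to the projection onto $C_1$ in sweep $j$, the $t$-coordinate is consequently at least
$$1-3\sigma-7\epsilon\Big(1+\sum_{i\ge1}i^{-r^2}\Big)\ge\frac34$$
for small $\sigma$ and $\epsilon$. If also $\epsilon\le c/2$, then $P_j\ge2\mu_j$, and Lemma 3 continues the induction.

Thus the steps are summable and $t\ge3/4$ throughout. Lemma 1 completes the proof. ■

## 4 Processes with a single Fejér operator

In the composite and simultaneous forms the test does not see individual projections. Jamming can still occur, through a feedback that keeps the step below a multiple of the upward correction.

**Lemma 4** *Let $y^k=(z^k,P_k)$ be any sequence with $P_k>0$, and let $e=(0,1)$. Generate $\lambda_k$ by test (4) with multiplier $q$. Suppose $M>1$ and for every $k$ there is $k'\ge k$ such that*
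$$0\in\operatorname{co}\{z^k,\dots,z^{k'}\},\qquad M^{-1}\le P_l/P_k\le M\quad(k\le l\le k'+1).$$
*If $q\le M^{-4}$ and $\Lambda_0\le P_0/M$, then $\lambda_k\le M^3P_k$ for all $k$.*

**Proof.** Suppose a stage starts at $k$ with step $\lambda\le P_k/M$. Let $l>k$ be the first index with $P_l<\lambda/M$. If there is none, the assertion holds from $k$ onward.

We have $P_i\ge\lambda$ for $k\le i\le k'$, so $l>k'$. Also $P_l\ge\lambda/M^2$, so $\lambda/M^3\le P_i\le\lambda$ for $l\le i\le l'+1$.

The hull of the block $k,\dots,k'$ contains a point $\alpha e$ with $\alpha\ge\lambda$. The hull of the block $l,\dots,l'$ contains a point $\beta e$ with $\beta\le\lambda$. The stage therefore ends no later than $l'$.

Hence $P_i\ge\lambda/M^3$ throughout the stage and at the first index of the next one. At that index $q\lambda\le P_i/M$, and induction applies. ■

In both examples below $f(x)=t$, all sets are cones, and $V=\{te:t\ge0\}$. By scaling the starting point, it suffices to treat $t_0=1$ and arbitrarily small $\Lambda_0$. In this section $t_k$ denotes the last coordinate of $x^k$.

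### 4.1 Whole sweeps

**Theorem 5** *For every $q\in(0,1)$ there is a second-order cone program in $\mathbb R^4$ on which composite projections with ESC and multiplier $q$ jam from a suitable starting point, for any $\Lambda_0$ and any tolerances. Its constraints satisfy $\operatorname{dist}(x,V)\le C\max_i\operatorname{dist}(x,C_i)$ for all $x$ and some constant $C$.*

**Proof.** Choose $n\ge3$ so that $\kappa=\cos^n(\pi/n)$ satisfies $\kappa^{36}\ge q$. Take, in this order, the hyperplanes
$$s\cos(i\pi/n)=v\sin(i\pi/n),\qquad i=1,\dots,n,$$
the cone $\{v^2\le2ht,\ h\ge0,\ t\ge0\}$, and the half-space $\{h\le0\}$. Distances to the hyperplanes control $|s|$ and $|v|$. Distances to the last two sets control $|h|$ and the negative part of $t$. This proves the error bound.

Start at $(0,v_0,0,1)$ with small $v_0>0$. All iterates have $s=h=0$. The hyperplanes replace $v$ by $-\kappa v$, and the cone then acts according to (11), up to the sign of $v$.

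Put $M=\kappa^{-9}$. Consider an auxiliary run that uses the step $\min\{\lambda_k,M^3v_k^4\}$ in (2), while $\lambda_k$ is generated from its corrections by (4). Since $|v_{k+1}|\le\kappa|v_k|$, induction with (11) gives, uniformly in $k$ as $v_0\to0$,
$$t_k=1+o(1),\qquad v_{k+1}=-(\kappa+o(1))v_k,\qquad P_k=(\kappa^4/4+o(1))v_k^4.$$

The differences $z^k=v_{k+1}-v_k$ alternate in sign. For small $v_0$ and then small $\Lambda_0$, Lemma 4 applies with $k'=k+1$. It yields $\lambda_k\le M^3P_k\le M^3v_k^4$.

So the auxiliary run is the true run. Its steps are summable and $t_k$ stays near 1, so it jams. ■

The error bound in Theorem 5 is linear regularity, a usual assumption in the analysis of projection methods [9, 10]. It therefore cannot replace the hypothesis of Theorem 1.

### 4.2 Small multipliers

The last example uses the known fact that gradient curves of convex functions can spiral [11, 12].

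**Theorem 6** *There are $q_0>0$ and two closed convex cones in $\mathbb R^4$ with the following property. For every $q\in(0,q_0]$, any $\Lambda_0$ and any tolerances, simultaneous projections with equal weights and ESC with multiplier $q$ jam on $f(x)=t$ from a suitable starting point.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For $\xi=\rho e^{i\varphi}$ put
$$\beta(\xi)=\rho^2\exp(-\epsilon\cos\chi),\qquad\chi=\varphi+\omega\ln\rho,\qquad\omega=\epsilon/4,$$
with $\beta(0)=0$. This function is $C^1$. Away from the origin its Hessian is $2I+O(\epsilon)$, uniformly. Fix $\epsilon\in(0,1/10]$ so small that $\beta$ is convex. Let $C_\pm$ be the closures of
$$\{(u,h,t)\in\mathbb R^2\times\mathbb R^2:\ t>0,\ \pm h\ge t\beta(u/t)\}.$$
By symmetry, the average of the two projections preserves $h=0$.

Write $\xi_k=u_k/t_k=\rho_ke^{i\varphi_k}$. Start with $h=0$, $t_0=1$, $\chi_0=0$ and small $\rho_0>0$. Put $M=64\exp(12\pi/\omega)$. As before, consider an auxiliary run, now with steps $\min\{\lambda_k,2M^3\rho_k^4\}$.

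While $t_k\in[1/2,2]$ and $\rho_k\le\rho_0$, each projection moves the point by at most $|u_k|$. Its normal equations are
$$u_k-u_{k+1}=u_{k+1}\,\delta_k\,(2+\epsilon\omega\sin\chi_{k+1}+i\epsilon\sin\chi_{k+1}), \tag{14}$$
$$P_k=t_{k+1}\,\beta(\xi_{k+1})^2(1+\epsilon\omega\sin\chi_{k+1}),$$
where $\delta_k=\beta(\xi_{k+1})^2/\rho_{k+1}^2$. Hence $t_{k+1}/t_k=1+O(\rho_k^4)$, and $\delta_k$ is of order $\rho_k^2$. Solving (14) for $u_k/u_{k+1}$ and taking logarithms gives, uniformly as $\rho_0\to0$,
$$\ln\rho_{k+1}-\ln\rho_k=-\delta_k\big(2+\epsilon\omega\sin\chi_{k+1}+o(1)\big),$$
$$\chi_{k+1}-\chi_k=-\delta_k\big((1+\omega^2)\epsilon\sin\chi_{k+1}+\epsilon/2+o(1)\big).$$

By the first relation, $\rho_k^2-\rho_{k+1}^2$ is positive and of order $\rho_k^4$. Thus $\sum\rho_k^4=O(\rho_0^2)$ and $t_k=1+o(1)$. By induction these estimates hold for all $k$. Moreover $\rho_k\to0$ and $\rho_k^4/2\le P_k\le2\rho_k^4$.

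By the second relation, the increments of $\chi$ are uniformly small. They are negative near $\chi=0$ and positive near $\chi=-\pi/2$. So $\chi_k\in[-\pi/2,0]$ for all $k$.

Given $k$, let $k'$ be the first index with $\rho_{k'+1}\le\exp(-3\pi/\omega)\rho_{k+1}$. From $k+1$ to $k'+1$ the angle $\varphi=\chi-\omega\ln\rho$ increases by more than $2\pi$, in small increments. By (14), the vector $z^l=u_{l+1}-u_l$ makes an angle at most $\epsilon$ with $-u_{l+1}$. Hence $z^k,\dots,z^{k'}$ lie in no open half-plane bounded by a line through the origin, and their convex hull contains $0$.

Also $\rho_{k'+1}\ge\frac12\exp(-3\pi/\omega)\rho_k$, which gives the ratio bounds of Lemma 4. For $q\le q_0=M^{-4}$ and small $\Lambda_0$, that lemma yields $\lambda_k\le2M^3\rho_k^4$. The auxiliary run is again the true run, and it jams. ■

Unboundedness of $V$ plays no role in these examples. Any one of the runs is unchanged if all the sets are intersected with a sufficiently large ball.

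The results also hold if the last direction of a stage is kept for the next one, as in [1]:

- Lemmas 3 and 4 need only that a stage ends no later than (4) prescribes.
- The proof of Theorem 1 treats all late directions, and (6) also holds for $k=k_m-1$.
- In Theorem 3 the retained vector has the signs shown in the table, and (13) prevents it from being the step with $R_i\ge q^{1/4}$.

## Conclusions

The two parts of [1], decomposition without constraint qualifications and envelope step-size control, cannot be combined in general. For sequential projections, one second-order cone program defeats every multiplier from almost every starting point. Among power-law levels, exactly the nonsummable ones guarantee that bounded runs approach the solution set on all problems. Testing whole sweeps makes no fixed multiplier safe.

For bounded runs, convergence to the solution set is restored by a relative interior condition, or by simultaneous projections with $q\ge1/2$. Some restriction on $q$ is necessary in the latter case. The constant $q_0$ of Theorem 6 is very small, and we have not determined what happens between $q_0$ and $1/2$.
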